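# Optimal clustering of sparse landmarks in a reduced bump attractor model of path integration

Claude

*Autonomous unpublished manuscript*

**Abstract** Landmarks let an animal correct the error that builds up as it integrates its own velocity. In the model of Poll et al (2016), each landmark starts a corrective velocity of strength $\lambda$ and decay time $\tau$. We ask where the landmarks should be placed when this response and the mean encounter rate $\mu$ are fixed. We use the reduced linear equation for the bump position, with noise of diffusion coefficient $D$ as the only source of error. The mean square error is minimized over all prearranged cue schedules, and cues are allowed to coincide. For each gain $g=\lambda\tau$ outside an explicit sequence of transition values, and all sufficiently small $\mu\tau$, we prove that a periodic array of identical clusters is exactly optimal. The clusters are single cues only when $(3-\sqrt5)/2<g<1+1/\sqrt3$. Stronger cues should come in close pairs. Weaker cues should come in coincident stacks, whose size grows through infinitely many transitions. We also prove, for all $\lambda,\tau,\mu>0$, that no schedule has error below $(\sqrt2-1)D/(\mu g)$. Stacks attain this bound to leading order as $\lambda\to0$, and even spacing does not.

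**Keywords** path integration, sensory feedback, landmark placement, sampled-data control, stochastic differential equation

## 1 Introduction

An animal that tracks its position by dead reckoning becomes less certain of it with time. In bump attractor models, position is stored as the location of a peak of neural activity (Zhang, 1996), and noise makes this peak diffuse (Kilpatrick and Ermentrout, 2013). Sensory cues limit the loss. Objects placed along a track change the hippocampal code for position (Battaglia et al, 2004), and encounters with walls remove accumulated error from grid cell activity (Hardcastle et al, 2015).

Poll et al (2016) described such corrections by a feedback loop in which each cue starts an exponentially decaying velocity input proportional to the current error. They reduced their neural field to an equation for the bump position. For evenly spaced cues and for Poisson cues, they then searched numerically for the best strength and decay time. Here we hold the animal's response fixed and optimize its environment. Given a number of identical landmarks, should they be spread evenly around the track?

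The closest results in control theory suggest that they should. Uniform sampling is the best deterministic way to observe a Brownian motion (Rabi et al, 2012). It is also optimal at a given mean rate for general linear plants (Mirkin, 2017; Antunes and Hespanha, 2023). In those works, however, the estimator or controller is the optimal one for each schedule, which splits the cost into a sum of convex functions of the gaps. A fixed response carries error from one gap into the next, and the splitting is lost. Coincident observations can be optimal for a Kalman filter with noisy measurements over a short horizon (Aksenov et al, 2019). Switching a delayed feedback on and off can also improve its stability (Insperger, 2006). We know of no earlier determination of the optimal long-run schedule for a fixed, lagged response like the one considered here.

We formulate the problem in section 2, using the reduced equation driven by noise alone. In section 3 we prove a sharp lower bound on the error, valid for all parameters (Theorem 1). It shows that rearranging evenly spaced weak cues can lower the error by about 17%, and asymptotically by no more. In section 4 we solve the placement problem when cues are sparse compared with the decay time and the gain is not a transition value (Theorem 2). Even spacing is then optimal only in a window of gains, with pairs above the window and stacks below it.

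## 2 Discrete sensory control of a diffusing bump

We start from the reduced model in section 4.2 of Poll et al (2016), which has no synaptic heterogeneity or asymmetry. Let $r(t)\in\mathbb R$ be the true position minus the encoded position, and let $v_c(t)$ be the corrective velocity. With $q=\tau v_c$ and $g=\lambda\tau$, the model is

$$
dr=-\frac q\tau\,dt+\sqrt D\,dW,\qquad 
\dot q=-\frac q\tau+g\sum_k r(t_k)\,\delta(t-t_k),\qquad r(0)=q(0)=0, \tag{2.1}
$$

where $W$ is a standard Wiener process. Each cue orders a total correction $g\,r(t_k)$, and $q$ is the amount ordered but not yet delivered.

A *schedule* is a deterministic, locally finite sequence $0<t_1\le t_2\le\cdots$. Cues that coincide form a *stack*. The schedule has *rate at most* $\mu$ if the number $N(t)$ of cues in $(0,t]$ satisfies $\limsup N(t)/t\le\mu$. Its error is

$$
J=\liminf_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}X(t)\,dt,\qquad X(t)=\langle r(t)^2\rangle. \tag{2.2}
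$$

Running around an annular track at constant speed produces a periodic schedule. By conditioning and Fatou's lemma, our lower bounds also cover random schedules that are independent of $W$ and almost surely have rate at most $\mu$.

A simple calculation motivates the notation below. Suppose a group of cues instantly multiplies the variance by $\rho<1$, once every $T$ units of time. The variance then follows a sawtooth with mean $DT/(2E(\rho))$, where

$$
E(\rho)=\frac{1-\rho}{1+\rho}.
$$

Thus the group is worth $E(\rho)$ perfect resets. A stack of total gain $G$ has $\rho=(1-G)^2$, so the gain it spends per unit of worth is

$$
a(G)=\frac{G}{E((1-G)^2)}=\frac2{2-G}-G,\qquad 0<G<2. \tag{2.3}
$$

This function tends to $1$ as $G\to0$, but its minimum is $a_*=2\sqrt2-2\approx0.828$, attained at $G=2-\sqrt2$.

To compare with arbitrary schedules, we add to the cost the increments of a bounded potential, which cancel in the long run. This is the idea behind storage functions (Willems, 1972) and effective potentials (Chou and Griffiths, 1986). Our potentials are built from $\varphi(x)=-\frac12(A-x)^2$ with $A>0$. Completing the square gives

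$$
\varphi(x)-\varphi(\rho x)=\frac{A^2}2E(\rho)-\frac{1-\rho^2}2\Big(x-\frac A{1+\rho}\Big)^2. \tag{2.4}
$$

## 3 Limits of error reduction at arbitrary cue rates

We first ask how much placement can achieve when the corrections from different cues may overlap in any way.

**Theorem 1.** *For all $\lambda,\tau,\mu,D>0$, every schedule of rate at most $\mu$ in (2.1) satisfies*

$$
J\ge(\sqrt2-1)\frac{D}{\mu g}. \tag{3.1}
$$

*As $\lambda\to0$ with $\mu,\tau,D$ fixed, equally spaced stacks of $\lceil(2-\sqrt2)/g\rceil$ cues, at overall rate $\mu$, give $J=(\sqrt2-1)D/(\mu g)+O(1)$. Evenly spaced single cues give $J=D/(2\mu g)+O(1)$.*

Continuous feedback of the same mean strength, $v_c=\mu g\,r$, has variance $D/(2\mu g)$. So $a_*$ is the best factor by which any schedule can improve on continuous feedback. In this section we choose units with $D=\tau=1$.

### 3.1 Explicit results for equally spaced stacks

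Consider stacks of total gain $G$ at spacing $T$, and put $z=e^{-T}$ and $\theta=\tanh(T/2)$. The noiseless map over one period has determinant $z$ and trace $1+z-G(1-z)$, so it is asymptotically stable exactly when $G\theta<2$. In that case the stationary moments just after a stack are

$$
\langle q^2\rangle=\frac{GT}{(1-z)^2(2-G\theta)},\quad
\langle rq\rangle=\frac{T+(1-z)^2\langle q^2\rangle}{2(1-z)},\quad
\langle r^2\rangle=\frac{T+(1-z^2)\langle q^2\rangle}{2G}.
$$

A time $t$ later, the variance is $\langle(r-(1-e^{-t})q)^2\rangle+t$. Averaging over the period yields

$$
J=\frac12+\frac T{2G}+\frac{T-2\theta}{4\theta}\left[\frac G{\theta(2-G\theta)}-1\right]. \tag{3.2}
$$

For single cues, $G=g$ and $T=1/\mu$, so $J=1/(2\mu g)+O(1)$. For the stacks in Theorem 1, $G=2-\sqrt2+O(g)$ and $T=G/(\mu g)\to\infty$. Then (3.2) becomes $a(G)/(2\mu g)+O(1)$, with $a(G)=a_*+O(g^2)$. This proves both asymptotic statements.

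For example, take mean spacing $4$ and $\lambda=0.1$. Even spacing gives $J\approx19.99$, stacks of six give $17.36$, and the bound (3.1) is about $16.57$.

### 3.2 The benefit of a single cue

To prove (3.1), we bound the benefit of each cue separately. Fix $A>0$ and let $\psi(x)=-\frac12(A-x)_+^2$. For $x\ge0$ and $0\le\rho\le1$,

$$
\psi(x)-\psi(\rho x)\le\tfrac12A^2E(\rho).
$$

For $x\le A$ this follows from (2.4), and for $x\ge A$ the left side is nonincreasing in $x$.

We claim that every continuous, nonnegative, concave function $y$ on $[0,h_0]$ satisfies

$$
\int_0^{h_0}2y(0)\,y\,(A-y^2)_+\,dh\le\frac{A^2}{2a_*}\,h_0. \tag{3.3}
$$

We may assume $Y=\max y>0$, and replace $y(0)$ by $Y$. The length of the interval $\{y\ge Y-v\}$ is a concave, nondecreasing function of $v\in[0,Y]$. Hence, for $h$ uniform on $[0,h_0]$, the law of $y(h)$ is a mixture of uniform laws on intervals $[(1-G)Y,Y]$ with $0\le G\le1$. This is Khintchine's representation of a monotone density, with $G=0$ standing for an atom at $Y$. Under one such uniform law, the mean of $2Yy(A-y^2)_+$ is

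$$
\frac{\psi(Y^2)-\psi((1-G)^2Y^2)}{G}\le\frac{A^2}{2a(G)}\le\frac{A^2}{2a_*}.
$$

The case $G=0$ follows by continuity, and (3.3) is proved.

Below, $h$ will be the delivered fraction of a cue's correction, and $y$ will measure the covariance between the current error and the error that cue reported. This covariance is concave in $h$ until it first vanishes. Most of the remaining work controls what happens afterwards.

### 3.3 A comparison process with controlled oscillations

Divide $(0,t_f]$ into consecutive *epochs*. For an epoch starting at $\sigma$, define the undelivered gain

$$
b(t)=g\sum_{\sigma<t_k\le t}e^{-(t-t_k)}.
$$

The epoch ends at the first time $\sigma'$ at which $b\ge a_*$, or at $t_f$ if that comes first. There are finitely many epochs, and $b<a_*$ on $(\sigma,\sigma')$.

Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,A]$ and to $0$ on $[1.01A,\infty)$. On each epoch, let $(\tilde r,\tilde q)$ start from zero and obey (2.1) with $dW$ replaced by $\chi(\tilde X)^{1/2}dW$, where $\tilde X=\langle\tilde r^2\rangle$. The second moments solve Lipschitz differential equations between cues, so this process is well defined. If $K(t,s)$ is the response of $r(t)$ to a unit displacement at time $s$, then

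$$
\tilde X(t)=\int_\sigma^tK(t,s)^2\chi(\tilde X(s))\,ds\le\int_0^tK(t,s)^2ds=X(t).
$$

Let $\zeta$ be a square-integrable random variable determined by the noise up to some time. After that time, $y(t)=\langle\tilde r(t)\zeta\rangle$ satisfies

$$
\dot y=-\langle\tilde q\zeta\rangle,\qquad 
\frac d{dt}\big(e^t\dot y\big)=-g\sum_je^{t_j}y(t_j)\,\delta(t-t_j). \tag{3.4}
$$

The same equations hold for any square-integrable $\zeta$ on an interval where the noise is switched off. We draw two consequences.

*The amplitude is bounded.* Let $R_*^2$ be the maximum of $\tilde X$ on the epoch, attained at $t_*$. We show that

$$
R_*\le\frac{\sqrt{1.01A}}{1-a_*}<5.9\sqrt A. \tag{3.5}
$$

Suppose $R_*^2>1.01A$, and let $t^\circ$ be the last time before $t_*$ at which $\tilde X=1.01A$. On $[t^\circ,t_*]$ we may use (3.4) with $\zeta=\tilde r(t_*)/R_*$. Since $\langle\tilde q^2\rangle^{1/2}\le bR_*$, we have $|\dot y|\le a_*R_*$ before $\sigma'$.

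Let $t'$ be the last zero of $y$ in $[t^\circ,t_*]$, or $t^\circ$ if there is none. Then $y(t')\le\sqrt{1.01A}$, and $e^t\dot y$ is nonincreasing on $(t',t_*)$. Integrating gives $R_*=y(t_*)\le\sqrt{1.01A}+a_*R_*$, which is (3.5).

*Oscillations are slow.* Suppose a solution of (3.4) vanishes at times $t'$ and $t'+\ell$ in the epoch and is negative between them. Then $f=-e^{t/2}y$ is positive there and obeys $-\ddot f\le g\sum_jf(t_j)\delta(t-t_j)$.

We now use the argument behind Lyapunov's inequality (Hartman and Wintner, 1951). The Dirichlet Green's function of $-d^2/dt^2$ with source at $s$ is at most $\Gamma(s)=(s-t')(t'+\ell-s)/\ell$. Evaluate $f$ at its maximum, and use $g\sum_j\delta(t-t_j)=\dot b+b$. This gives

$$
1\le g\sum_{t'<t_j<t'+\ell}\Gamma(t_j)=\int_{t'}^{t'+\ell}b\,(\Gamma-\dot\Gamma)\,dt\le a_*\Big(\frac{\ell^2}6+\frac\ell4\Big).
$$

The right side is below $0.99$ at $\ell=2.03$. Therefore

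$$
\ell>2.03. \tag{3.6}
$$

### 3.4 Summing over cues

Multiply $d\tilde X/dt=\chi(\tilde X)-2\langle\tilde r\tilde q\rangle$ by $\psi'(\tilde X)=(A-\tilde X)_+$ and integrate over an epoch. Since $\psi'\chi=\psi'$, $\tilde X\le X$ and $-A^2/2\le\psi\le0$, we obtain

$$
\int_\sigma^{\sigma'}(A-X)\,dt\le\frac{A^2}2+g\sum_{\sigma<t_k\le\sigma'}B_k, \tag{3.7}
$$

where

$$
B_k=\int_{t_k}^{\sigma'}2(A-\tilde X)_+\langle\tilde r(t)\tilde r(t_k)\rangle\, e^{-(t-t_k)}dt.
$$

Let $h=1-e^{-(t-t_k)}$, and let $h_k$ be its value at $\sigma'$. We claim that

$$
B_k\le\frac{A^2}{2a_*}h_k. \tag{3.8}
$$

We may assume $R=\tilde X(t_k)^{1/2}>0$. Take $\zeta=\tilde r(t_k)/R$ in (3.4). Then $y(t_k)=R$, $y^2\le\tilde X$, and $B_k=\int_0^{h_k}2Ry(A-\tilde X)_+dh$. The integrand is nonpositive where $y\le0$, and at most $2Ry(A-y^2)_+$ elsewhere.

Let $h_0$ be the first zero of $y$, or $h_k$ if there is none. Because $dy/dh=e^{t-t_k}\dot y$, equation (3.4) makes $y$ concave on $[0,h_0]$. By (3.3), this interval contributes at most $A^2h_0/(2a_*)$.

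If $h_0<h_k$, concavity forces $y$ to cross zero with negative slope. By (3.6), it cannot become positive again within $2.03$ units of time. So the part of $[h_0,h_k]$ on which $y>0$ has length at most $e^{-2.03}(h_k-h_0)$. We also have $2y(A-y^2)_+<0.77A^{3/2}$ and $e^{-2.03}<0.132$. With (3.5), the contribution of $[h_0,h_k]$ is at most

$$
0.77\times5.9\times0.132\;A^2(h_k-h_0)\le0.6\,A^2(h_k-h_0)\le\frac{A^2}{2a_*}(h_k-h_0).
$$

This proves (3.8).

Now $g\sum_kh_k=g[N(\sigma')-N(\sigma)]-b(\sigma')$. In every epoch but the last, $b(\sigma')\ge a_*$, so the undelivered gain cancels the term $A^2/2$ in (3.7). Adding the epochs gives

$$
\int_0^{t_f}(A-X)\,dt\le\frac{A^2g}{2a_*}N(t_f)+\frac{A^2}2 .
$$

Hence $J\ge A-A^2\mu g/(2a_*)$. Choosing $A=a_*/(\mu g)$ and restoring units gives (3.1), which completes the proof of Theorem 1. ∎

## 4 Optimal placement of sparse cues

We now fix the gain and identify the best schedule itself. The answer changes at the values

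$$
g_0=1+\frac1{\sqrt3},\qquad g_k=\frac2{2k+1+\sqrt{k^2+(k+1)^2}}\quad(k\ge1). \tag{4.1}
$$

Thus $g_0\approx1.577$, $g_1=(3-\sqrt5)/2\approx0.382$, $g_2\approx0.232$ and $g_3=1/6$.

**Theorem 2.** *Fix $g>0$ different from all the values (4.1). There is $\varepsilon_0(g)>0$ such that, whenever $\mu\tau<\varepsilon_0(g)$, the minimum of $J$ over schedules of rate at most $\mu$ in (2.1) is attained by repeating one cluster of $n$ cues with period $n/\mu$, as follows.*

| Gain | Optimal cluster | $\mu J/D$, up to $O(\mu\tau)$ |
|---|---|---|
| $g>g_0$ | $n=2$ cues, a time $\tau\left[2\ln\frac g{g-1}+O(\mu\tau)\right]$ apart | $1$ |
| $g_1<g<g_0$ | $n=1$ cue | $\frac1{g(2-g)}-\frac12$ |
| $g_n<g<g_{n-1}$, $n\ge2$ | $n$ exactly coincident cues | $\frac1{g(2-ng)}-\frac n2$ |

*This is the only periodic minimizer, up to a shift in time. The constants in the error terms depend on $g$.*

On an annular track run at constant speed, with $\mu\tau<\varepsilon_0(g)$ and a number of landmarks divisible by $n$, this gives the unique best layout up to rotation. The threshold does not depend on the number of landmarks. For $g>2$, sufficiently sparse evenly spaced cues make the loop unstable by section 3.1, yet pairs keep the error near $D/\mu$.

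We first solve the limiting problem with instantaneous corrections. We then perturb its solution, and finally exclude all distant competitors. Units are now chosen so that $D=\mu=1$, and we write $\varepsilon$ for the decay time in these units.

### 4.1 The most efficient cluster

Let $p=r-q$ be the error that would remain after all pending corrections were delivered. Between cues, $dp=dW$ and $q$ decays. At a cue, $(p,q)$ becomes $(p-gr,\,q+gr)$.

Consider $k$ cues with gaps $\varepsilon s_1,\dots,\varepsilon s_{k-1}$. Without noise, and starting from $(p,q)=(1,0)$, the reported errors $r_j$ and the final value $m$ of $p$ are

$$
r_j=1-g\sum_{i<j}r_i\big(1-e^{-(s_i+\cdots+s_{j-1})}\big),\qquad m=1-g\sum_{j=1}^kr_j.
$$

If $kg<1$, induction gives $1-kg\le r_j\le1$. Consequently

$$
m-(1-kg)=g\sum_j(1-r_j)\ge g^2(1-kg)\sum_i(1-e^{-s_i}). \tag{4.2}
$$

For a pair with any gain,

$$
m=(g-1)^2-g^2e^{-s_1}. \tag{4.3}
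$$

When $g>1$, this has a single simple zero, at $s_*=2\ln(g/(g-1))$. The second cue then cancels the overshoot of the first, much as in Posicast control (Smith, 1957). In all cases

$$
m^2\ge\rho_k,\qquad\text{where }\rho_1=(1-g)^2\text{ and }\rho_k=(1-kg)_+^2\text{ for }k\ge2.
$$

Define $A_k=k/E(\rho_k)$, with $A_1=\infty$ when $g\ge2$. We show that the $n$ of Theorem 2 is the unique minimizer of $A_k$.

If $g>1$, then $A_k=k$ for $k\ge2$. For $1<g<2$, the value $A_1=2/(g(2-g))-1$ increases with $g$ and equals $2$ at $g_0$.

If $g\le1$, then $A_k=\hat a(kg)/g$, where $\hat a(x)=a(x)$ for $x\le1$ and $\hat a(x)=x$ for $x\ge1$. The function $\hat a$ is convex, so $A_{k+1}-A_k=\int_k^{k+1}\hat a'(gx)\,dx$ is nondecreasing in $g$. For $g\le1/(k+1)$, this difference equals

$$
\frac2{(2-kg)(2-(k+1)g)}-1,
$$

which is strictly increasing and vanishes at $g_k<1/(k+1)$. So $A_{k+1}-A_k$ has the sign of $g-g_k$. Since the $g_k$ decrease, the assertion follows.

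From now on, set

$$
A=A_n\ge1,\qquad P_*=\frac A{1+\rho_n}=\frac n{1-\rho_n}.
$$

The last column of the table is $A/2$.

### 4.2 A potential for instantaneous corrections

Let $\hat\varphi(x)=\varphi(\min\{x,A+\frac12\})$. On $[0,\infty)$ it is Lipschitz, takes values in $[-A^2/2,0]$, and satisfies $x-A+\hat\varphi'(x)\ge0$ almost everywhere. For $P\ge0$ and $\rho\ge\rho_k$, put

$$
H_k(P,\rho)=\frac{kA}2+\hat\varphi(\rho P)-\hat\varphi(P).
$$

We claim there is $c>0$ such that

$$
H_k\ge c\quad(k\ne n),\qquad H_n\ge c\min\{1,\ \rho-\rho_n+(P-P_*)^2\}. \tag{4.4}
$$

If $\rho P>A$, then $\hat\varphi(\rho P)\ge-1/8$, so $H_k\ge3/8$. If $\rho P\le A$ and $\rho\ge1$, then $H_k\ge1/2$. In the remaining case, let $\hat P=\min\{P,A+\frac12\}$. Then $\hat\varphi(\rho P)\ge\varphi(\rho\hat P)$, and (2.4) gives

$$
H_k\ge\frac{A^2}2\Big[\frac kA-E(\rho)\Big]+\frac{1-\rho^2}2\Big(\hat P-\frac A{1+\rho}\Big)^2.
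$$

For $k\ne n$, the square bracket is at least $k/A-E(\rho_k)$, which is positive and tends to infinity with $k$. For $k=n$, it equals $E(\rho_n)-E(\rho)\ge(\rho-\rho_n)/2$. Since $\rho_n<1$ and $|\hat P-P_*|\ge\min\{|P-P_*|,\frac12\}$, claim (4.4) follows.

Now set $\omega(P)=\min\{1,(P-P_*)^2\}$ and $\Phi_0=\hat\varphi+\frac c2\omega$. By (4.4), for every $P'\ge0$,

$$
H_k(P,\rho)+\frac c2\big[\omega(P')-\omega(P)\big]\ge\frac12H_k(P,\rho)+\frac c2\,\omega(P'). \tag{4.5}
$$

### 4.3 Perturbing the optimal cluster

Take $0<\varepsilon<1$, and call a gap *long* if its length is at least $\sqrt\varepsilon$. A *block* is a maximal run of cues separated by shorter gaps, together with the long gap that follows it. We denote its number of cues by $k$, its long gap by $L$ and its duration by $T$. The state just before its first cue is

$$
S=(P,Z),\qquad P=\langle p^2\rangle,\qquad Z=(\langle pq\rangle,\langle q^2\rangle),
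$$

and the state at its end is $S'=(P',Z')$.

Let $(p_0,q_0)$ be the values just after the last cue of the block, and put $\Pi=\langle p_0^2\rangle$. By linearity,

$$
p_0=m\,p+\tilde m\,q+\text{independent noise}. \tag{4.6}
$$

For bounded $k$, the coefficients $m(s)$ and $\tilde m(s)$ are smooth and bounded, and the noise has variance $O(\varepsilon\sum s_i)=O(\sqrt\varepsilon)$. Across the long gap,

$$
P'=\Pi+L,\qquad Z'=\big(e^{-L/\varepsilon}\langle p_0q_0\rangle,\ e^{-2L/\varepsilon}\langle q_0^2\rangle\big), \tag{4.7}
$$

$$
\int_{\rm gap}X\,dt=\frac{L^2}2+V,\qquad V=\int_0^L\big\langle(p_0+q_0e^{-t/\varepsilon})^2\big\rangle\,dt. \tag{4.8}
$$

We describe blocks of $n$ cues by $u=(P,Z,\xi,T)$. For stacks we put $s_i=\xi_i^2$, for pairs $s_1=s_*+\xi$, and for $n=1$ there is no $\xi$. In the stack case, $ng<ng_{n-1}<1$. So (4.2) and (4.3) show that

$$
m^2-\rho_n\ge c'\min\{1,|\xi|^2\} \tag{4.9}
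$$

for some $c'>0$.

Let $I_\varepsilon(u)$ be the integral of $X$ over the block. Both $I_\varepsilon$ and $S'_\varepsilon$ are affine in $S$, so they are defined on a full neighborhood of $u_*=(P_*,0,0,n)$. There the cluster lasts a time $O(\varepsilon)$, and $e^{-L/\varepsilon}$ is exponentially small together with its derivatives. Hence $I_\varepsilon$ and $S'_\varepsilon$ differ by $O(\varepsilon)$ in the $C^2$ norm from

$$
I_0=\Pi_0T+\frac{T^2}2,\qquad S'_0=(\Pi_0+T,\,0),\qquad \Pi_0=m^2P+2m\tilde mZ_1+\tilde m^2Z_2.
$$

Set $\Psi(S)=\Phi_0(P)+\beta\cdot Z-M|Z|^2$, with constants $\beta\in\mathbb R^2$ and $M>0$ to be chosen. Define

$$
F_\varepsilon=I_\varepsilon-AT+\frac{nA}2+\Psi(S'_\varepsilon)-\Psi(S),\qquad C_\varepsilon=(S'_\varepsilon-S,\ T-n).
$$

Near $u_*$ none of the truncations in $\Phi_0$ is active, so these functions are smooth.

On the subspace $Z=0$, the function $F_0$ is the left side of (4.5) with $k=n$, $\rho=m^2$ and $P'=m^2P+T$. It vanishes at $u_*$. By (4.4), (4.5) and (4.9), this is a nondegenerate minimum within the subspace. The constants $\beta$ and $M$ enter $F_0$ only through $-\beta\cdot Z+M|Z|^2$. We choose $\beta$ so that $\nabla F_0(u_*)=0$, and then $M$ so large that the full Hessian is positive definite.

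The derivative of $C_0$ in $(P,Z,T)$ at $u_*$ is triangular, with diagonal $(\rho_n-1,-1,-1,1)$. Thus the Lagrange system

$$
\nabla_u(F_\varepsilon+\Lambda\cdot C_\varepsilon)=0,\qquad C_\varepsilon=0
$$

has the nondegenerate solution $(u,\Lambda)=(u_*,0)$ at $\varepsilon=0$. For small $\varepsilon$, it therefore has a unique nearby solution $(u_\varepsilon,\Lambda_\varepsilon)=(u_*,0)+O(\varepsilon)$. In the stack case, $F_\varepsilon$ and $C_\varepsilon$ are even in each $\xi_i$, so uniqueness forces $\xi=0$ exactly.

On a fixed small ball $U$ about $u_*$, the function $F_\varepsilon+\Lambda_\varepsilon\cdot C_\varepsilon$ is uniformly convex for small $\varepsilon$. With $\gamma_\varepsilon=F_\varepsilon(u_\varepsilon)=O(\varepsilon)$, there is thus $c_1>0$ such that

$$
F_\varepsilon+\Lambda_\varepsilon\cdot C_\varepsilon-\gamma_\varepsilon\ge c_1|u-u_\varepsilon|^2\qquad\text{on }U. \tag{4.10}
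$$

### 4.4 Excluding all other blocks

Write $\Lambda_\varepsilon=(\Lambda_S,\Lambda_T)$, and put

$$
\alpha=A-\Lambda_T,\qquad \nu=\frac A2-\Lambda_T-\frac{\gamma_\varepsilon}n.
$$

Call a state *quiet* if $|Z|\le\varepsilon$, and define

$$
\Phi_\varepsilon(S)=\begin{cases}\Psi(S)+\Lambda_S\cdot(\min\{P,A+1\},Z),&S\text{ quiet},\\ -(A^2+1),&\text{otherwise.}\end{cases}
$$

This potential is bounded uniformly in $\varepsilon$, and it equals $\Phi_0(P)+O(\varepsilon)$ on quiet states. The *excess* of an arbitrary block is

$$
\mathcal E=\int_{\rm block}X\,dt-\alpha T+\nu k+\Phi_\varepsilon(S')-\Phi_\varepsilon(S).
$$

Call a block *regular* if $k=n$, both end states are quiet, and $u\in U$. The excess of a regular block is exactly the left side of (4.10).

We claim there is $c_0>0$ such that, for all small $\varepsilon$, every other block has $\mathcal E\ge c_0$, whatever its initial covariance. If not, there is a sequence of blocks that are not regular, with $\varepsilon\to0$ and $\limsup\mathcal E\le0$. Discarding the error accumulated in the short gaps, we have

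$$
\mathcal E\ge k(\nu-\alpha\sqrt\varepsilon)+\frac{L^2}2-\alpha L+V+\Phi_\varepsilon(S')-\Phi_\varepsilon(S). \tag{4.11}
$$

So $k$, $L$ and $V$ are bounded along the sequence.

The functions $1$ and $e^{-t}$ are linearly independent on $[0,1]$. Restricting the integral in (4.8) to $[0,\varepsilon]$ therefore gives $V\ge c_2\varepsilon\langle p_0^2+q_0^2\rangle$, with an absolute constant $c_2>0$. By (4.7), $|Z'|=O(\varepsilon^{-1}e^{-1/\sqrt\varepsilon})$, so $S'$ is eventually quiet. The state $S$ is eventually quiet too, since otherwise (4.11) gives $\mathcal E\ge1-o(1)$. It now follows from (4.6) that $\Pi=m^2P+o(1)$, uniformly in $P$.

Minimizing the integral in (4.8) over $q_0$, for each value of $p_0$, gives

$$
V\ge\big(L-2\varepsilon\tanh(L/2\varepsilon)\big)\Pi\ge(1-2\sqrt\varepsilon)L\Pi.
$$

As $V$ is bounded, $V\ge L\Pi-o(1)$. Substitute this in (4.11), and use $x-A+\hat\varphi'\ge0$ and (4.5). We find

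$$
\begin{aligned}
\mathcal E&\ge\frac{kA}2+\int_\Pi^{P'}(x-A)\,dx+\Phi_0(P')-\Phi_0(P)-o(1)\\
&\ge\frac12H_k(P,m^2)+\frac c2\,\omega(P')-o(1).
\end{aligned}
$$

By (4.4), eventually $k=n$, and moreover $P\to P_*$, $P'\to P_*$ and $m^2\to\rho_n$. Then $\xi\to0$ by (4.9), and $T=P'-\Pi+o(1)\to n$. The blocks are thus eventually regular, a contradiction. In particular, for small $\varepsilon$ every block has nonnegative excess.

### 4.5 From blocks to schedules

A schedule with finitely many cues has $J=\infty$. For any other schedule, sum the excess over the blocks completed by time $t_f$. The variance $X$ is always at least the time elapsed since the last cue, or since time zero. Hence the initial gap and the final incomplete block each contribute at least $-\alpha^2/2$ to $\int(X-\alpha)\,dt+\nu N(t_f)$. The potentials telescope, leaving

$$
\int_0^{t_f}X\,dt\ge\alpha t_f-\nu N(t_f)+\sum_{\rm blocks}\mathcal E-O(1). \tag{4.12}
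$$

Every schedule of rate at most one therefore has $J\ge\alpha-\nu$.

Now repeat the cue pattern of $u_\varepsilon$. Its period is $n$, so its rate is one. Successive block states follow an affine map whose eigenvalues tend to $\rho_n,0,0$ as $\varepsilon\to0$. They therefore converge to its fixed point, which is the state in $u_\varepsilon$. Since the left side of (4.10) vanishes at $u_\varepsilon$, this schedule has

$$
J=\frac{I_\varepsilon(u_\varepsilon)}n=\alpha-\nu=\frac A2+O(\varepsilon).
$$

So it is a minimizer, and it has the form given in the table.

Finally, any different periodic schedule of rate at most one contains, in each period, a block whose cue pattern differs from that of $u_\varepsilon$. By (4.10) and section 4.4, the excess of this block has a positive lower bound independent of its initial state. Then (4.12) gives $J>\alpha-\nu$. This completes the proof of Theorem 2. ∎

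## 5 Discussion

We have found that an animal with a fixed response to landmarks is not always best served by even spacing. The reason is the lag between reading an error and correcting it. Weak cues that arrive together all read the uncorrected error, so $n$ of them multiply it by $1-ng$, where well separated cues would give $(1-g)^n$. For very weak cues, this advantage balances the cost of longer gaps at a total gain of $2-\sqrt2$. A strong cue overshoots, and a second cue placed during its correction can cancel the overshoot. Neither effect appears if one assumes at the outset that each correction finishes before the next cue arrives.

The two regimes make different predictions. Stacks depend on linear summation of simultaneous cues, and their advantage does not require precise timing. The best separation within a pair is a time, so the best distance between paired landmarks should scale with running speed.

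Our results concern the reduced equation (2.1), with exact sensory readings and without heterogeneity. We have not proved them for the full neural field. The threshold $\varepsilon_0(g)$ in Theorem 2 is not explicit. The theorem also does not identify the optimum at the transition gains, or on a track whose number of landmarks is not divisible by $n$. When cues are dense compared with the decay time, Theorem 1 still bounds the error, but the optimal schedule at a fixed gain remains unknown.
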